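\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Sample Complexity of Monotone Inverse Variational Inequalities\\[3pt] with Sparse Solutions and Gaussian Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Stochastic inverse variational inequalities (SIVIs) can be solved for monotone operators that are not co-coercive. We show that this generality has a polynomial price in the dimension when the solution is sparse. We consider Lipschitz operators on $\R^n$, observed with fresh isotropic Gaussian noise at every call, for which a solution lies in a known $\ell_1$ ball. Fix the Lipschitz constant, the radius, the noise per coordinate, and a sufficiently small tolerance for the expected squared residual. For co-coercive operators, $O(\log n)$ calls suffice for every closed convex target set. For monotone operators and a one-point target, we prove that the optimal number of calls is $\Theta(n^{2/3}\log^{1/3}n)$. The lower bound comes from an explicit nonlinear operator, and a cutting method attains it. For monotone operators and the box target $[0,2]^n$, we prove that $\Omega(n/\log^3 n)$ calls are necessary, whereas $O(n)$ suffice without sparsity. Both lower bounds hold for all adaptive randomized methods, even when a solution has a single nonzero entry.

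\section{Introduction}
An inverse variational inequality asks for a control whose equilibrium response lands in a prescribed set. It is a standard model for setting tolls on a network \cite{heliu}. Given a nonempty closed convex target set $X\subseteq\R^n$ and a mean response $F(x)\triangleq\E[G(x,\xi)]$, the stochastic version is to find $x^*\in\R^n$ with
\begin{equation}\label{sivi}\tag{SIVI}
F(x^*)\in X\qquad\mbox{and}\qquad \ip{y-F(x^*)}{x^*}\ge0\quad\forall y\in X.
\end{equation}
Accuracy is measured by the residual $H(x,\eta)\triangleq F(x)-\mathbf P_X(F(x)-\eta x)$, where $\eta>0$ and $\mathbf P_X$ is the Euclidean projection. The residual vanishes exactly at solutions.

Co-coercive SIVIs were treated in \cite{apj}. Smith, Alizadeh and Jalilzadeh \cite{saj} removed co-coercivity. For monotone Lipschitz $F$ and any $\delta>0$, they reach expected squared residual $\epsilon$ with $O(\epsilon^{-4-2\delta})$ oracle calls, and they propose looking for better rates under additional structure. Since \eqref{sivi} is a monotone inclusion, the best dependence on $\epsilon$ is now known up to logarithms. With noise of total variance $\nu^2$, the stochastic part of the complexity is $\widetilde O(\nu^2/\epsilon)$ for equations \cite{chenluo} and for inclusions \cite{leekim}; see also \cite{alacaoglu,jlz}. Nearly matching lower bounds in terms of $\nu^2$ already hold in two dimensions \cite{foster,leekim}.

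These results leave the role of the dimension open. If each of the $n$ responses is measured with variance $\sigma^2$, as in the experiments of \cite{saj}, then $\nu^2=n\sigma^2$ and the upper bounds grow at least linearly in $n$. The usual remedy is sparsity. On an $\ell_1$ ball, mirror methods need only logarithmic factors of $n$ to control the optimality gap of a convex program \cite{njls,anw} or the gap function of a monotone variational inequality \cite{jnt}. The residual is more demanding, because it includes the Euclidean violation of all $n$ constraints on the response. We are not aware of earlier work that determines how much sparsity helps with this criterion for monotone operators.

\subsection{Applications}
A planner may monitor many links but expect that only a few need a toll or subsidy. We model this by a bound $\|x^*\|_1\le R$, and we study two kinds of targets.

\textbf{Prescribed Flows:} The planner wants one specified flow pattern. After a translation of $F$, the target is $X=\{0\}$ and $H(x,\eta)=F(x)$. The task is to invert a monotone response at one point from noisy forward evaluations.

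\textbf{Capacity Bands:} The planner wants every flow to stay in an interval, so $X=[0,\omega]^n$. The test problem of \cite{saj} has this form, with $\omega=2$, an affine operator that is not co-coercive, and isotropic Gaussian noise.

\subsection{Contribution}
Let $L$ be the Lipschitz constant of $F$ and put $\kappa\triangleq L^2R^2/\epsilon$. All results assume independent $\mathcal N(0,\sigma^2I_n)$ noise at each call and a solution with $\|x^*\|_1\le R$. Only oracle calls are counted.
\begin{enumerate}
\item[(i)] Let $X=\{0\}$ and let $F$ be monotone. Suppose that $\epsilon\le\sigma^2$ and $C_0\le\kappa\le n^{1/8}$, where $C_0$ is an absolute constant. If $x^*$ has at most one nonzero entry, the optimal number of calls is, up to absolute constants,
\[
N_*\triangleq\frac{\sigma^2}{\epsilon}\,n^{2/3}\big(\kappa\ln(2n)\big)^{1/3}.
\]
For general $x^*$ in the ball, it lies between constant multiples of $N_*$ and $\kappa N_*$ (Theorems \ref{thm:point} and \ref{thm:upper}).
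\item[(ii)] Let $X=[0,\omega]^n$, let $\kappa\ge64$, and let $n$ be large in terms of $\epsilon/\omega^2$. Then monotone operators require $\Omega(n\sigma^2/(\epsilon\log^3n))$ calls (Theorem \ref{thm:box}). This holds even when $F$ is affine with a known skew-symmetric matrix and only one known control is needed. So on boxes, sparsity improves the stochastic term of the best known bound by at most logarithmic factors.
\item[(iii)] If $F$ is $1/L$-co-coercive, then $O(\log n)$ calls suffice for every $X$ when the other parameters are fixed (Proposition \ref{prop:coco}). Thus the step from \cite{apj} to \cite{saj} raises the best possible dependence on $n$ from logarithmic to polynomial.
\end{enumerate}

The main result is (i). Its new ingredients are the operator in Proposition \ref{prop:hard} and a cut generated from an estimate of $F$ that consists mostly of noise. The method also uses the classical chi-square test \cite{ingster}, and it follows Solodov and Svaiter \cite{ss} in projecting a fixed anchor onto half-spaces obtained from monotonicity. The statistical core of (ii) is the known moment-matching obstruction to testing positivity \cite{jn,bcg}, with a Hermite estimate as in \cite{cailow}. Our part is to place it inside solvable SIVIs with sparse solutions. Result (iii) is a benchmark, obtained from composite mirror descent \cite{duchi}.

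\section{Preliminaries}
This section fixes the oracle model and collects three probabilistic lemmas.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $B_r(z)$ for the closed Euclidean ball, $e_i$ for the coordinate vectors, and $[t]_+=\max\{t,0\}$. Given $L,R,\sigma,\epsilon>0$, set
\[
\mathcal B\triangleq\{x:\|x\|_1\le R\},\qquad \ell\triangleq\ln(2n),\qquad \chi\triangleq(\kappa\ell/n)^{1/3},\qquad g(x)\triangleq\sup_{y\in X}\ip{-y}{x}.
\]
Thus $N_*=\chi n\sigma^2/\epsilon$. We use the standard fact that $I-\mathbf P_X$ is nonexpansive. Constants in $O(\cdot)$ are absolute unless some parameters are declared fixed.

\begin{definition}
The class $\mathcal M(X)$ consists of the monotone $L$-Lipschitz maps $F:\R^n\to\R^n$ for which \eqref{sivi} has a solution in $\mathcal B$. It has two subclasses:

\noindent(i) $\mathcal M_1(X)$, in which some solution in $\mathcal B$ has at most one nonzero entry;

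\noindent(ii) $\mathcal C(X)$, in which $L\ip{F(x)-F(y)}{x-y}\ge\|F(x)-F(y)\|^2$ for all $x,y$.
\end{definition}

\begin{assumption}\label{as:oracle}
A method with budget $N$ chooses queries $x_1,\dots,x_N\in\R^n$ and an output $\hat x\in\R^n$. Each is a measurable function of a random seed and the earlier answers. The answers are $G_k=F(x_k)+\xi_k$, where the $\xi_k\sim\mathcal N(0,\sigma^2I_n)$ are independent of each other and of the seed. The method knows $X,L,R,\sigma$ and $\epsilon$.
\end{assumption}

Assumption \ref{as:oracle} is in force throughout. For a class $\mathcal A$, let $\mathsf N(\mathcal A)$ be the least budget with which some method achieves $\E\|H(\hat x,L)\|^2\le\epsilon$ for all $F\in\mathcal A$. The analysis in \cite{saj} bounds the average squared residual of the iterates, so a uniformly drawn iterate is an output of this kind. For the one-point target we work in the following high-dimensional regime.

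\begin{assumption}\label{as:regime}
We have $\epsilon\le\sigma^2$ and $C_0\le\kappa\le n^{1/8}$ for a sufficiently large absolute constant $C_0$. In particular, $n$ is large and $\chi\le1/100$.
\end{assumption}

\begin{remark}\label{rem:dense}
Problem \eqref{sivi} is the inclusion $0\in F(x)+\partial g(x)$. If $-y\in\partial g(x)$, then $y=\mathbf P_X(y-\eta x)$, and nonexpansiveness of $I-\mathbf P_X$ gives $\|H(x,\eta)\|\le\|F(x)-y\|$. Lee and Kim \cite[Corollary 6.2]{leekim} show that $O(N)$ calls to an unbiased oracle of total variance $\nu^2$ yield
\[
\E\dist(0,F(\hat x)+\partial g(\hat x))^2=O\big(L^2R^2/N^2+\nu^2\log^3N/N\big)
\]
whenever $F$ is monotone and $L$-Lipschitz and $\|x^*\|\le R$. Hence $\mathsf N(\mathcal M(X))=\widetilde O(\sqrt\kappa+n\sigma^2/\epsilon)$. Averaging $n$ answers per call makes $\nu^2=\sigma^2$, so $\mathsf N(\mathcal M(X))=O(n)$ for fixed $L,R,\sigma,\epsilon$.
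\end{remark}

\begin{lemma}\label{lem:gauss}
Let $\bar\xi\sim\mathcal N(0,\tau^2I_n)$. Each of the following inequalities fails with probability at most $e^{-\ell}=1/(2n)$:

\noindent(i) $\ip f{\bar\xi}\le\tau\sqrt{2\ell}\,\|f\|$, for a fixed vector $f$;

\noindent(ii) $\pm(\|\bar\xi\|^2-n\tau^2)\le4\tau^2\sqrt{n\ell}$, for a fixed sign;

\noindent(iii) $\sup_{x\in\mathcal B}\ip{-F(x)}{\bar\xi}\le3LR\tau\sqrt{2\ell}$, for a fixed $L$-Lipschitz map $F$ with a zero in $\mathcal B$.
\end{lemma}
\begin{proof}
Part (i) is the Gaussian tail bound. Part (ii) is the chi-square bound \cite[Lemma 1]{lm} together with $\ell\le n$. In (iii), the increments of the process have variances at most those of $L\ip x{\bar\xi}$. The Sudakov--Fernique inequality \cite{vershynin} therefore bounds the expected supremum by $LR\,\E\|\bar\xi\|_\infty\le LR\tau\sqrt{2\ell}$. Since $\|F\|\le2LR$ on $\mathcal B$, the supremum is a $2LR$-Lipschitz function of $\bar\xi$. Gaussian concentration \cite{blm} finishes the proof.
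\end{proof}

The next lemma is a standard stopped change of measure. It lets us analyze a method on a simpler reference operator.

\begin{lemma}\label{lem:change}
Let the maps $F$ and $F_0$ depend on a random parameter that is independent of the seed and the noise. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of the parameter, the seed and the answers when the oracle uses $F$ and $F_0$, respectively. Put $\Lambda\triangleq\sigma^{-2}\sum_{k=1}^N\|F(x_k)-F_0(x_k)\|^2$. If $\Lambda$ is at most a constant $\Lambda_0$ on an event $E$, then
\[
\mathbb P(E^c)\le\big(e^{\Lambda_0}\,\mathbb Q(E^c)\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mu_k=(F(x_k)-F_0(x_k))/\sigma$ if the first $k$ terms of $\Lambda$ sum to at most $\Lambda_0$, and let $\mu_k=0$ otherwise. Then $\sum_k\|\mu_k\|^2\le\Lambda_0$. Let $\mathbb P'$ be the law under which the $k$th answer has mean $F_0(x_k)+\sigma\mu_k$. It agrees with $\mathbb P$ on $\{\Lambda\le\Lambda_0\}$, so $\mathbb P(E)=\mathbb P'(E)$. Its density with respect to $\mathbb Q$ is
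\[
U(\mu)=\exp\sum_{k=1}^N\Big(\sigma^{-1}\ip{\mu_k}{G_k-F_0(x_k)}-\tfrac12\|\mu_k\|^2\Big).
\]
We have $U(\mu)^2\le e^{\Lambda_0}U(2\mu)$, and $U(2\mu)$ is also a density. Now apply the Cauchy--Schwarz inequality to $\mathbb P'(E^c)=\E_{\mathbb Q}[U(\mu)\mathbf 1_{E^c}]$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $K\ge1$ be an integer and let $\Delta>0$. There are probability measures $\pi_0$ on $[\Delta,9K^2\Delta]$ and $\pi_1$ on $\{-\Delta\}\cup[\Delta,9K^2\Delta]$, with $\pi_1(\{-\Delta\})\ge3/4$, that have the following property. If $\tau^2\ge900K^3\Delta^2$, their convolutions with $\mathcal N(0,\tau^2)$ are within total variation distance $2^{-K}$.
\end{lemma}
\begin{proof}
Appendix A matches $K$ moments by interpolation at Chebyshev points and then bounds a Hermite expansion.
\end{proof}

\section{Lower Bounds}
Both theorems in this section apply to $H(\cdot,\eta)$ for every $\eta>0$, because $\|H(x,\eta)\|\ge\dist(F(x),X)$.

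\subsection{One-Point Target}
We start from the map $x\mapsto x-v$, whose zero $v$ will be dense and costly to estimate. We alter it on a bounded set so that the zero moves to a sparse point $a$. The important feature is part (ii) below: along any ray from the origin, the alteration is only quadratic in the correlations of the ray with $v$ and $a$. Define
\begin{equation}\label{eq:hard}
d\triangleq v-a,\qquad \phi(x)\triangleq\big[1+\ip d{x-a}-2\|x-a\|\big]_+,\qquad F_{v,a}(x)\triangleq x-v+\phi(x)\,d.
\end{equation}

\begin{proposition}\label{prop:hard}
Let $\|a\|=1$, $0<\|v\|\le1$ and $\ip va=0$. Then the following hold.

\noindent(i) $F_{v,a}$ is monotone and $6$-Lipschitz on $\R^n$, and $a$ is its only zero.

\noindent(ii) For every unit vector $u$ and every $t\ge0$, we have $\phi(tu)\le\frac12\ip vu^2+\frac32\ip au^2$.
\end{proposition}
\begin{proof}
(i) Note that $1<\|d\|\le\sqrt2$. Let $z=x-y$. The positive part is nondecreasing and $1$-Lipschitz, so
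\[
\phi(x)-\phi(y)=\lambda\big(\ip dz+2\vartheta\|z\|\big)\qquad\mbox{for some }\lambda\in[0,1],\ \vartheta\in[-1,1].
\]
Hence the Lipschitz constant is at most $1+\|d\|(\|d\|+2)<6$, and
\begin{align*}
\ip{F_{v,a}(x)-F_{v,a}(y)}z&=\|z\|^2+\lambda\ip dz\big(\ip dz+2\vartheta\|z\|\big)\\
&\ge(1-\lambda)\|z\|^2+\lambda\big(\|z\|-|\ip dz|\big)^2\ge0.
\end{align*}
Since $\phi(a)=1$, the point $a$ is a zero. Any zero has the form $x=a+td$ with $t=1-\phi(x)$, so $1-t=[1+t\|d\|^2-2|t|\|d\|]_+$. If $t<0$, the right side is less than $1$, which is impossible. If $t>0$, the equation forces $(\|d\|-1)^2\le0$, which is also impossible.

(ii) Put $\alpha=\ip au$ and $\beta=\ip du$, so that $\alpha+\beta=\ip vu$. Since $\ip da=-1$, the expression in brackets in \eqref{eq:hard} at $x=tu$ equals
\[
\psi=2+t\beta-2\sqrt{(t-\alpha)^2+1-\alpha^2}.
\]
Apply the Cauchy--Schwarz inequality to $(t-\alpha,\sqrt{1-\alpha^2})$ and $(\beta,\sqrt{4-\beta^2})$, and then use $\sqrt y\ge y$ on $[0,1]$. This gives
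\[
\psi\le2+\alpha\beta-2\sqrt{(1-\beta^2/4)(1-\alpha^2)}\le\alpha\beta+\tfrac12\beta^2+2\alpha^2=\tfrac12(\alpha+\beta)^2+\tfrac32\alpha^2.\qedhere
\]
\end{proof}

\begin{theorem}[One-point target]\label{thm:point}
There is an absolute constant $c>0$ such that the following holds under Assumption \ref{as:regime}. For every method with budget $N\le cN_*$, there is an $F\in\mathcal M_1(\{0\})$ with a unique zero such that $\|F(\hat x)\|^2\ge4\epsilon$ with probability at least $1/2$. In particular, $\mathsf N(\mathcal M_1(\{0\}))\ge cN_*$.
\end{theorem}
\begin{proof}
The constant $c\le1/3000$ is fixed below. We use the operators $x\mapsto\frac{LR}6F_{v,a}(x/R)$. They belong to $\mathcal M_1(\{0\})$ when $a$ is a coordinate vector and Proposition \ref{prop:hard} applies. After rescaling, the method queries $F_{v,a}$ with noise level $\varsigma=6\sigma/(LR)$, and
\begin{equation}\label{eq:budget}
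N/\varsigma^2\le c\kappa\chi n/36.
\end{equation}
Let $m=\lfloor n/2\rfloor\ge n/3$ and $\rho^2=900/\kappa\le1/2$. Draw the first $m$ entries of $v$ independently from $\mathcal N(0,\rho^2/m)$ and set the others to zero. Independently, draw $a$ uniformly from $e_{m+1},\dots,e_{2m}$. We apply Lemma \ref{lem:change} with $F_0(x)=x-v$.

Under $\mathbb Q$, we have $x_k-G_k=v-\xi_k$. By induction, all queries and the output $x_{N+1}\triangleq\hat x$ are functions of the seed and of these $N$ vectors. Let $\bar v$ be the conditional mean of $v$ under $\mathbb Q$ given these vectors. It is a fixed linear function of them. Under $\mathbb Q$ its first $m$ entries are i.i.d.\ centered Gaussians and the rest are zero. By \eqref{eq:budget},
\[
\E_{\mathbb Q}\|\bar v\|^2=\rho^2\,\frac{\rho^2/m}{\rho^2/m+\varsigma^2/N}\le\frac{N\rho^4}{m\varsigma^2}\le75c\chi\rho^2.
\]
The remainder $v-\bar v$ is centered Gaussian with covariance at most $(\rho^2/m)I$. Under $\mathbb Q$, both $v-\bar v$ and $a$ are independent of $(x_1,\dots,x_{N+1})$.

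Write $x_k=\|x_k\|u_k$ with $\|u_k\|=1$, taking $u_k=e_1$ if $x_k=0$, and put
\[
\zeta_k\triangleq\ip{v-\bar v}{u_k}^2+\tfrac32\ip a{u_k}^2.
\]
The fourth powers of the entries of $u_k$ sum to at most one, so $\E_{\mathbb Q}\ip a{u_k}^4\le1/m$. Therefore $\E_{\mathbb Q}\zeta_k^2\le6\rho^4/m^2+9/(2m)\le7/m$. Let $E$ be the event that
\[
\tfrac12\rho^2\le\|v\|^2\le2\rho^2,\qquad\|\bar v\|^2\le150c\chi\rho^2,\qquad\sum_{k=1}^N\zeta_k^2\le\varsigma^2,\qquad\zeta_{N+1}\le\frac{\rho^2}{20}.
\]
Apply Chebyshev's inequality to the first two conditions and Markov's inequality to the last two. Using \eqref{eq:budget} and $\kappa\le n^{1/8}$, we obtain
\begin{equation}\label{eq:Q}
\mathbb Q(E^c)\le\frac{10}m+\frac{7N}{m\varsigma^2}+\frac{2800}{m\rho^4}=O\Big(\kappa\chi+\frac{\kappa^2}n\Big)=O\big(n^{-1/6}\ell^{1/3}\big).
\end{equation}

On $E$, Proposition \ref{prop:hard} applies and gives
\begin{equation}\label{eq:phi}
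\phi(x_k)\le\tfrac12\ip v{u_k}^2+\tfrac32\ip a{u_k}^2\le\|\bar v\|^2+\zeta_k,\qquad k=1,\dots,N+1.
\end{equation}
Since $\|d\|^2\le2$, it follows that on $E$,
\[
\Lambda\le\frac2{\varsigma^2}\sum_{k=1}^N\phi(x_k)^2\le\frac{4N}{\varsigma^2}\big(150c\chi\rho^2\big)^2+4=O\Big(\frac{c^3\chi^3n}{\kappa}\Big)+4=O(c^3\ell)+4.
\]
Choose $c$ so that this is at most $\Lambda_0=\ell/12+4$. Lemma \ref{lem:change} and \eqref{eq:Q} give $\mathbb P(E^c)^2=O(n^{-1/12}\ell^{1/3})$. Hence $\mathbb P(E)\ge1/2$ once $C_0$ is large enough.

It remains to bound the residual on $E$. For $k=N+1$, the right side of \eqref{eq:phi} is at most $\rho^2/10$. Thus $\phi(\hat x)\le\rho^2/10$ and $\ip v{u_{N+1}}^2\le\rho^2/5$, so
\[
\|F_{v,a}(\hat x)\|\ge\|\hat x-v\|-\sqrt2\,\phi(\hat x)\ge\sqrt{\|v\|^2-\ip v{u_{N+1}}^2}-\frac\rho{10}\ge\frac{2\rho}5.
\]
In the original scale, the squared residual is at least $\frac{L^2R^2}{36}\cdot\frac4{25}\cdot\frac{900}\kappa=4\epsilon$. Finally, some fixed pair $(v,a)$ has $\mathbb P(E\mid v,a)\ge1/2$, and this pair satisfies $0<\|v\|\le1$.
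\end{proof}

\subsection{Box Target}
For a box, constraints with a little slack can conceal constraints that are slightly violated. This raises the exponent of $n$ from $2/3$ to $1$.

\begin{theorem}[Box target]\label{thm:box}
Let $n\ge40$, $\kappa\ge64$ and $K=\lceil\log_2(4n)\rceil$. Let $X=[0,\omega]^n$ with $\omega\ge50K^2\sqrt{\epsilon/n}$. There is a skew-symmetric matrix $S$ with the following property. For every method with budget
\[
N\le\frac{n\sigma^2}{21600\,K^3\epsilon},
\]
some map $F(x)=Sx+b'$ in $\mathcal M_1(X)$, with a solution on the segment $[0,Re_1]$, satisfies
\[
\E\dist(F(\hat x),X)^2>\epsilon.
\]
\end{theorem}
\begin{proof}
In this proof, subscripts on $x$, $y$, $b$ and $F$ denote coordinates. Let $m=\lfloor(n-1)/2\rfloor\ge\max\{19,n/3\}$ and $\Delta^2=8\epsilon/m\le24\epsilon/n$. Choose disjoint sets $I_+,I_-\subseteq\{2,\dots,n\}$ of size $m$. Let $u$ be the unit vector with entries $\pm1/\sqrt{2m}$ on $I_\pm$. For $b$ supported on $I_+\cup I_-$, define
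\[
S=L(ue_1^\top-e_1u^\top),\qquad F(x)=S\big(x-\tfrac R2e_1\big)+b.
\]
This map is monotone and $L$-Lipschitz, and
\begin{equation}\label{eq:coords}
F_1(x)=-L\ip ux,\qquad F_i(x)=b_i\pm\frac{L(x_1-R/2)}{\sqrt{2m}}\quad(i\in I_\pm).
\end{equation}
Any remaining coordinate of $F$ is zero.

Take $\pi_0,\pi_1$ from Lemma \ref{lem:moment}. Under the prior $\mathbb P_\pm$, draw the entries of $b$ independently, from $\pi_1$ on $I_\pm$ and from $\pi_0$ on $I_\mp$. Put $x^*=(R/2\pm4\sqrt\epsilon/L)e_1$, which lies in $[0,Re_1]$ because $\kappa\ge64$. Since $\sqrt{2m}\,\Delta=4\sqrt\epsilon$, the entries of $F(x^*)$ are $b_i+\Delta$ on $I_\pm$, $b_i-\Delta$ on $I_\mp$, and zero elsewhere. They all lie in $[0,10K^2\Delta]\subseteq[0,\omega]$. Also $\ip{y-F(x^*)}{x^*}=y_1x_1^*\ge0$ for $y\in X$. So $x^*$ solves \eqref{sivi} for every draw of $b$.

The matrix $S$ is fixed, so the output is a function of the seed and $b+\xi_1,\dots,b+\xi_N$. The mean of these vectors is sufficient for $b$, and its noise has variance $\tau^2=\sigma^2/N\ge900K^3\Delta^2$ per coordinate. By Lemma \ref{lem:moment}, the two laws of $\hat x$ are within total variation distance $n2^{-K}\le1/4$. Hence
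\[
\mathbb P_+(\hat x_1\le R/2)+\mathbb P_-(\hat x_1\ge R/2)\ge3/4.
\]
By symmetry, assume that the first term is at least $3/8$. By Hoeffding's inequality, at least $m/2$ entries of $b$ on $I_+$ equal $-\Delta$, except with $\mathbb P_+$-probability at most $e^{-m/8}<1/8$. When both events occur, \eqref{eq:coords} gives $\dist(F(\hat x),X)^2\ge m\Delta^2/2=4\epsilon$. This happens with probability greater than $1/4$, so some fixed $b$ has the stated property.
\end{proof}

\section{Proposed Method}
We now match Theorem \ref{thm:point}. Suppose that $X=\{0\}$ and that $\|F(z)\|^2$ is of order $\epsilon$. The average $\hat f$ of $\chi n\sigma^2/\epsilon$ answers at $z$ is mostly noise, and its squared cosine with $F(z)$ is only of order $\chi$. Even so, shifting the queries by a small multiple of $-\hat f$ yields answers whose means separate points near $z$ from $x^*$ with margin of order $\chi\epsilon/L$. On the $\ell_1$ ball, such a margin can be detected with order $\kappa\ell\sigma^2/(\chi^2\epsilon)$ calls. The two costs are equal when $\chi^3=\kappa\ell/n$, which explains the exponent $2/3$.

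The detection step is Algorithm \ref{alg:ep}. Let $a_1,\dots,a_{2n}$ be the vertices $\pm Re_i$ of $\mathcal B$. For a probability vector $p$, write $x(p)=\sum_ip(i)a_i$, and let $\KL$ denote relative entropy. We use the algorithm in two cases: $X=\{0\}$, where $g=0$, and $Y=\mathcal B$, where $x_1=0$. In both, $g(x_1)=0$, so each step minimizes a proper lower semicontinuous convex function on a compact set.

\begin{algorithm}[H]
\caption{Shifted Entropic Proximal method}\label{alg:ep}
\begin{algorithmic}
\STATE {\bf Input}: a nonempty closed convex set $Y\subseteq\mathcal B$, a shift $s\in\R^n$, a bound $D$, and $T\in\mathbb N$;
\STATE $\theta=R^{-1}\sqrt{\ell/(T(\sigma^2+D^2))}$; let $p_1$ have maximum entropy subject to $x(p_1)\in Y$
\FOR{$k=1,\dots,T$}
\STATE $x_k=x(p_k)$; query $x_k-s$ and call the answer $G_k$
\STATE $p_{k+1}=\operatorname{argmin}\big\{\theta\ip{G_k}{x(p)}+\theta g(x(p))+\KL(p\|p_k):\ x(p)\in Y\big\}$
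\ENDFOR
\end{algorithmic}
\end{algorithm}

The outer method uses the parameters
\begin{gather*}
r=\frac{\sqrt\epsilon}{4L},\qquad h=\frac\chi{336L},\qquad\gamma=\frac{h\epsilon}{32},\\
M_0=\Big\lceil\frac{320\sigma^2\sqrt{n\ell}}\epsilon\Big\rceil,\qquad M_1=\lceil N_*\rceil,\qquad T=\Big\lceil\frac{400R^2\sigma^2\ell}{\gamma^2}+\frac{32LR^2}\gamma\Big\rceil,
\end{gather*}
and two routines, each of which draws fresh answers.

\textbf{Test$(z)$:} Let $\hat f$ be the average of $M_0$ answers at $z$. Accept if $\|\hat f\|^2-n\sigma^2/M_0\le3\epsilon/8$.

\textbf{Cut$(z)$:} Let $\hat f$ be the average of $M_1$ answers at $z$. Run Algorithm \ref{alg:ep} for $T$ steps with $Y=\mathcal B\cap B_r(z)$, $s=h\hat f$ and $D=\sigma$. With $\bar G=\frac1T\sum_kG_k$, return
\[
\Pi=\Big\{x:\ \ip{\bar G}x\le\min_{u\in Y}\ip{\bar G}u-\frac\gamma2\Big\}.
\]
By construction, $\Pi$ is closed, convex and disjoint from $Y$.

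\begin{algorithm}[H]
\caption{Test-and-Cut method for $X=\{0\}$}\label{alg:cut}
\begin{algorithmic}
\STATE $Z_0=\mathcal B$
\FOR{$j=0,1,\dots$}
\STATE if $Z_j$ is empty, output $0$ and stop
\STATE $z_j=\mathbf P_{Z_j}(0)$; if Test$(z_j)$ accepts, output $z_j$ and stop
\STATE $Z_{j+1}=Z_j\cap\mbox{Cut}(z_j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We first give an estimate for Algorithm \ref{alg:ep} and then treat the two routines.

\begin{lemma}\label{lem:regret}
Suppose that $g(x_1)<\infty$ and that a fixed vector $f$ satisfies $\|F(x-s)-f\|\le D$ for all $x\in Y$. Put $g_f(x)\triangleq g(x)+\ip fx$. There is a random variable $W$ with $\E e^W\le1$ such that, simultaneously for all $u\in Y$,
\begin{multline}\label{eq:regret}
\sum_{k=1}^T\big(\ip{F(x_k-s)-f}{x_k}+g_f(x_{k+1})\big)\\
\le\sum_{k=1}^T\big(\ip{G_k}u+g(u)\big)+R\sqrt{(\sigma^2+D^2)T\ell}\,\Big(\frac32+\frac W\ell\Big).
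\end{multline}
\end{lemma}
\begin{proof}
Appendix B derives this from the three-point inequality for relative entropy and an exponential supermartingale.
\end{proof}

\begin{lemma}\label{lem:test}
For a fixed $z$, the following holds with probability at least $1-2/n$. If Test$(z)$ accepts, then $\|F(z)\|^2\le\epsilon/2$. If it rejects, then $\|F(z)\|^2>\epsilon/4$.
\end{lemma}
\begin{proof}
Let $\tau^2=\sigma^2/M_0$. By Lemma \ref{lem:gauss}(i) and (ii), with probability at least $1-2/n$,
\begin{align*}
\big|\|\hat f\|^2-n\tau^2-\|F(z)\|^2\big|&\le2\tau\sqrt{2\ell}\,\|F(z)\|+4\tau^2\sqrt{n\ell}\\
&\le\tfrac18\|F(z)\|^2+20\tau^2\sqrt{n\ell}\le\tfrac18\|F(z)\|^2+\tfrac\epsilon{16}.
\end{align*}
Comparison with the threshold $3\epsilon/8$ gives both claims.
\end{proof}

\begin{lemma}\label{lem:cut}
Let Assumption \ref{as:regime} hold, and let $F\in\mathcal M(\{0\})$ have a zero $x^*\in\mathcal B$. For $z\in\mathcal B$, Cut$(z)$ makes $O(N_*)$ calls. If $\|F(z)\|^2\ge\epsilon/4$, then $x^*\in\Pi$ with probability at least $1-2/n$.
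\end{lemma}
\begin{proof}
We have $T=O(\kappa\ell\sigma^2/(\chi^2\epsilon)+\kappa/\chi)$. Since $\kappa\ell=\chi^3n$ and $\sigma^2\ge\epsilon$, both $T$ and $M_1$ are $O(N_*)$.

Write $\hat f=F(z)+\bar\xi$, where $\bar\xi\sim\mathcal N(0,\tau^2I_n)$ and $\tau^2\le\epsilon/(\chi n)$. By Lemma \ref{lem:gauss}(ii) and (iii), with probability at least $1-1/n$,
\[
\|\bar\xi\|^2\le\frac{5\epsilon}\chi,\qquad\sup_{x\in\mathcal B}\ip{-F(x)}{\bar\xi}\le3\sqrt2\,\chi\epsilon\le\frac\epsilon{16}.
\]
Condition on such a $\bar\xi$. For $x\in Y$ we have $\|F(x)-F(z)\|\le Lr\le\|F(z)\|/2$, so $\ip{F(x)}{F(z)}\ge\|F(z)\|^2/2$. As $\epsilon\le4\|F(z)\|^2$, it follows that
\[
\ip{F(x)}{\hat f}\ge\tfrac14\|F(z)\|^2\quad(x\in Y),\qquad\|\hat f\|^2\le\frac{42}\chi\|F(z)\|^2.
\]
Monotonicity between $x-s$ and $x^*$, followed by Lipschitz continuity, now gives for all $x\in Y$
\begin{equation}\label{eq:margin}
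\ip{F(x-s)}{x-x^*}\ge\ip{F(x-s)}s\ge h\ip{F(x)}{\hat f}-Lh^2\|\hat f\|^2\ge\frac h8\|F(z)\|^2\ge\gamma.
\end{equation}

Apply Lemma \ref{lem:regret} with $g=0$ and $f=F(z-s)$. Its hypothesis holds because $Lr\le\sigma$. Also $L\|s\|\le\|F(z)\|\le2LR$, so $\|f\|\le4LR$. By \eqref{eq:margin}, the left side of \eqref{eq:regret} is
\[
\sum_{k=1}^T\ip{F(x_k-s)}{x_k}+\ip f{x_{T+1}-x_1}\ge T\gamma+T\ip{\bar G}{x^*}-\sum_{k=1}^T\ip{\xi_k}{x^*}-8LR^2.
\]
By Markov's inequality and Lemma \ref{lem:gauss}(i), with probability at least $1-1/n$ we have both $W\le\ell$ and $\sum_k\ip{\xi_k}{x^*}\le R\sigma\sqrt{2T\ell}$. In that case
\[
\min_{u\in Y}\ip{\bar G}u-\ip{\bar G}{x^*}\ge\gamma-\frac{8LR^2}T-5R\sigma\sqrt{\frac\ell T}\ge\frac\gamma2.\qedhere
\]
\end{proof}

The next theorem shows that Theorem \ref{thm:point} is sharp.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Under Assumption \ref{as:regime}, the following hold.
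\begin{enumerate}
\item[(i)] $\mathsf N(\mathcal M(\{0\}))=O(\kappa N_*)$, and Algorithm \ref{alg:cut} achieves this bound.
\item[(ii)] $\mathsf N(\mathcal M_1(\{0\}))=O(N_*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\kappa\le n^{1/8}$, we have
\begin{equation}\label{eq:cheap}
\kappa^{3/2}M_0/N_*=O\big((\kappa^7\ell/n)^{1/6}\big)=O(1).
\end{equation}
Every output below lies in $\mathcal B$, so its squared residual is always at most $4L^2R^2=4\kappa\epsilon$.

(i) Whenever $z_{j+1}$ is defined, it lies in $Z_j\setminus B_r(z_j)$. Since $z_j$ is the projection of the origin onto $Z_j$,
\[
\|z_{j+1}\|^2\ge\|z_j\|^2+\|z_{j+1}-z_j\|^2\ge\|z_j\|^2+r^2.
\]
Thus every run has at most $R^2/r^2+1=16\kappa+1$ centers and makes $O(\kappa N_*)$ calls. Apply Lemmas \ref{lem:test} and \ref{lem:cut} conditionally on the past at each center. Except with probability $O(\kappa/n)$, all tests are correct and all cuts keep $x^*$. Then no $Z_j$ is empty, and the output has squared residual at most $\epsilon/2$. Therefore $\E\|F(\hat x)\|^2\le\epsilon/2+O(\kappa^2\epsilon/n)\le\epsilon$.

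(ii) Here one cut is enough. Let $x^*=te_i$ with $|t|\le R$. If Test$(0)$ accepts, output $0$. Otherwise run Cut$(0)$, and let $I$ index the $q=\lceil16\kappa\rceil$ entries of $\bar G$ of largest absolute value. The point
\[
u=-\frac Rq\sum_{j\in I}\operatorname{sign}(\bar G_j)e_j
\]
has $\|u\|_1\le R$ and $\|u\|\le R/\sqrt q\le r$, so $u\in Y$. If $x^*\in\Pi$, then
\[
-R|\bar G_i|\le\ip{\bar G}{x^*}<\ip{\bar G}u\le-R\min_{j\in I}|\bar G_j|,
\]
and hence $i\in I$.

Now test all points $kre_j$ with $j\in I$ and integer $|k|\le R/r$. Output an accepted point, or $0$ if there is none. There are $O(\kappa^{3/2})$ tests, so \eqref{eq:cheap} bounds the total cost by $O(N_*)$. If $i\in I$, some tested point is within distance $r$ of $x^*$ and has squared residual at most $\epsilon/16$. Except with probability $O(\kappa^{3/2}/n)$, the method therefore outputs an accepted point with squared residual at most $\epsilon/2$. This gives $\E\|F(\hat x)\|^2\le\epsilon/2+O(\kappa^{5/2}\epsilon/n)\le\epsilon$.
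\end{proof}

\subsection{Co-coercive SIVI}
Under co-coercivity the queries need no shift, so no dense vector has to be estimated.

\begin{proposition}\label{prop:coco}
(i) For every nonempty closed convex $X$,
\[
\mathsf N(\mathcal C(X))\le\big\lceil9\kappa\ell(\sigma^2+4L^2R^2)/\epsilon\big\rceil.
\]
(ii) If $\kappa\ge16$ and $X$ is $\{0\}$ or $[0,\omega]^n$, then $\mathsf N(\mathcal C(X))\ge\sigma^2\ln(n/4)/(16\epsilon)$.
\end{proposition}
\begin{proof}
(i) Let $f=F(x^*)$. By \eqref{sivi}, the function $g_f(x)=\sup_{y\in X}\ip{f-y}x$ is nonnegative and vanishes at $0$ and $x^*$. Given $x$, put $y=\mathbf P_X(f-Lx)$. Since $f\in X$, the projection inequality gives $\|f-y\|^2\le L\ip{f-y}x\le Lg_f(x)$. Nonexpansiveness of $I-\mathbf P_X$ gives $\|H(x,L)\|\le\|F(x)-f\|+\|f-y\|$. By co-coercivity,
\[
\|H(x,L)\|^2\le2L\big(\ip{F(x)-f}{x-x^*}+g_f(x)\big).
\]
Run Algorithm \ref{alg:ep} with $Y=\mathcal B$, $s=0$, $D=2LR$ and $T$ equal to the stated bound. Output a uniformly drawn point among $x_1,\dots,x_T$. Take expectations in \eqref{eq:regret} with $u=x^*$, using $\E W\le0$ and $g_f(x_1)=0\le g_f(x_{T+1})$. The result is
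\[
\E\|H(\hat x,L)\|^2\le3LR\sqrt{(\sigma^2+4L^2R^2)\ell/T}\le\epsilon.
\]

(ii) Let $F(x)=L(x-a)$, where $a=4\sqrt\epsilon\,e_i/L$ and $i$ is uniform. For both targets, $H(x,L)=L(x-a)$, so $F\in\mathcal C(X)$. Apply Lemma \ref{lem:change} with $F_0(x)=Lx$ and $E=\{\|H(\hat x,L)\|\ge2\sqrt\epsilon\}$. Here $\Lambda=16N\epsilon/\sigma^2$. A given $\hat x$ violates $E$ for at most one $i$, so $\mathbb Q(E^c)\le1/n$. If $\Lambda\le\ln(n/4)$, then $\mathbb P(E)\ge1/2$ and the expected squared residual is at least $2\epsilon$.
\end{proof}

\begin{corollary}
Fix $L,R,\sigma,\omega>0$ and $0<\epsilon\le\min\{\sigma^2,L^2R^2/C_0\}$. As $n\to\infty$, the optimal numbers of calls are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 & X=\{0\} & X=[0,\omega]^n\\\hline
\mathcal C(X) & \Theta(\log n) & \Theta(\log n)\\
\mathcal M_1(X)\mbox{ and }\mathcal M(X) & \Theta(n^{2/3}\log^{1/3}n) & \Omega(n/\log^3n)\mbox{ and }O(n)
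\end{array}
\]
\end{corollary}
\begin{proof}
The first row is Proposition \ref{prop:coco}. The second follows from Theorems \ref{thm:point}--\ref{thm:upper}, Remark \ref{rem:dense} and the inclusion $\mathcal M_1(X)\subseteq\mathcal M(X)$.
\end{proof}

\section{Conclusions}
Under isotropic Gaussian noise, the benefit of a sparse solution depends on both the operator class and the target. At a fixed small accuracy, co-coercivity reduces the number of calls from order $n$ to order $\log n$. Under monotonicity alone, it can be reduced only to order $n^{2/3}\log^{1/3}n$ for a one-point target, and by at most a factor of order $\log^3n$ for a box. Two gaps remain: the factor $\kappa$ between our bounds for $\mathcal M(\{0\})$, and the exact power of the logarithm for boxes. It would also be useful to know which exponents other target sets produce, and whether the response maps of particular network models avoid these lower bounds.

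\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:moment}}
Let $t_i=\cos(i\pi/K)$ for $i=0,\dots,K$, and let $t_*=-\cosh(1/K)$. Lagrange interpolation gives $p(t_*)=\sum_i\lambda_ip(t_i)$ for every polynomial $p$ of degree at most $K$, where
\[
\lambda_i=\prod_{j\ne i}\frac{t_*-t_j}{t_i-t_j}
\]
has sign $(-1)^{K+i}$. Taking $p=1$ gives $\sum_i\lambda_i=1$. The Chebyshev polynomial of degree $K$ equals $(-1)^i$ at $t_i$ and $(-1)^K\cosh1$ at $t_*$, so $\sum_i|\lambda_i|=\cosh1$. Hence the measures
\[
\sum_i[\lambda_i]_+\delta_{t_i}\qquad\mbox{and}\qquad\delta_{t_*}+\sum_i[-\lambda_i]_+\delta_{t_i}
\]
have equal moments up to order $K$ and common mass $(1+\cosh1)/2<4/3$. Normalize them, and let $\pi_0$ and $\pi_1$ be their images under
\[
t\mapsto\Delta+\frac{2\Delta(t+1)}{\cosh(1/K)-1}.
\]
This affine map sends $t_*$ to $-\Delta$. It sends $[-1,1]$ into $[\Delta,9K^2\Delta]$, because $\cosh(1/K)-1\ge1/(2K^2)$. Equality of the moments is preserved.

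Now rescale by $1/\tau$. Both measures are then supported in $[-\beta,\beta]$, where $\beta^2=81K^4\Delta^2/\tau^2\le K/(4e)$. Let $m_k$ be the difference of their $k$th moments, so that $m_k=0$ for $k\le K$ and $|m_k|\le2\beta^k$ for all $k$. The density of $\mathcal N(t,1)$ relative to $\mathcal N(0,1)$ is $\sum_kt^k\mathrm{He}_k/k!$, where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By the Cauchy--Schwarz inequality and $k!\ge(k/e)^k$, the squared total variation distance of the two convolutions is at most
\[
\frac14\sum_{k>K}\frac{m_k^2}{k!}\le\sum_{k>K}\Big(\frac{e\beta^2}k\Big)^k\le\sum_{k>K}4^{-k}\le4^{-K}.
\]
This proves the lemma.\qed

\section*{Appendix B: Proof of Lemma \ref{lem:regret}}
We recall the standard three-point inequality in a form that allows zero entries. Let $\varphi$ be convex on the simplex, and let $p^+$ minimize $\Psi\triangleq\varphi+\KL(\cdot\|q)$ with a finite value. Then every probability vector $p$ satisfies
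\begin{equation}\label{eq:three}
\Psi(p^+)+\KL(p\|p^+)\le\Psi(p).
\end{equation}
To see this, assume that $\Psi(p)<\infty$ and put $p^t=(1-t)p^++tp$ for $t\in(0,1)$. The identity
\[
\KL(p^t\|q)=(1-t)\big[\KL(p^+\|q)-\KL(p^+\|p^t)\big]+t\big[\KL(p\|q)-\KL(p\|p^t)\big]
\]
gives $\Psi(p^+)\le\Psi(p^t)\le(1-t)\Psi(p^+)+t\Psi(p)-t\KL(p\|p^t)$. Rearrange, divide by $t$, and let $t\downarrow0$.

Fix $u=x(p)\in Y$. We may assume that $g(u)<\infty$. Applying \eqref{eq:three} with $q$ uniform and $\varphi$ the indicator of the constraint shows that $\KL(p\|p_1)\le\ell$. At step $k$, write $\ip{G_k}x+g(x)=\ip{G_k-f}x+g_f(x)$. Jensen's inequality gives
\[
\theta\ip{G_k-f}{x_{k+1}}+\KL(p_{k+1}\|p_k)\ge-\ln V_k,\qquad V_k\triangleq\sum_ip_k(i)\,e^{-\theta\ip{G_k-f}{a_i}}.
\]
Together with \eqref{eq:three}, this yields
\begin{equation}\label{eq:step}
\theta g_f(x_{k+1})-\ln V_k+\KL(p\|p_{k+1})\le\theta\big(\ip{G_k}u+g(u)\big)+\KL(p\|p_k).
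\end{equation}
In particular, all these relative entropies are finite.

Each $\ip{\xi_k}{a_i}$ has law $\mathcal N(0,R^2\sigma^2)$, and $|\ip{F(x_k-s)-f}{a_i}|\le RD$. The Gaussian moment generating function and Hoeffding's lemma therefore bound the conditional mean of $V_k$, given the earlier answers, by $e^{w_k}$, where
\[
w_k\triangleq\tfrac12\theta^2R^2(\sigma^2+D^2)-\theta\ip{F(x_k-s)-f}{x_k}.
\]
Thus $W\triangleq\sum_{k=1}^T(\ln V_k-w_k)$ satisfies $\E e^W\le1$, and it does not depend on $u$. Summing \eqref{eq:step} over $k$ and dividing by $\theta$ gives \eqref{eq:regret} with the last term replaced by
\[
\frac{\ell+W}\theta+\frac{\theta TR^2(\sigma^2+D^2)}2.
\]
Substituting the value of $\theta$ completes the proof.\qed

\end{document}
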